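# The Price of Not Smoothing: Complexity of the Subgradient Method for Partial AUC in a Range of False Positive Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The partial AUC (pAUC) evaluates a classifier on a range $[\alpha,\beta]$ of false positive rates. When $0<\alpha<\beta<1$, its training objective is a difference of two non-smooth weakly convex functions, and the scalable methods with guarantees smooth both functions first. The simplest method sorts the negative examples and takes a subgradient step on those in the range. It has had no guarantee that is uniform over data sets.

We determine how many constant-size steps this method needs to find a nearly $\epsilon$-critical point. For a model with a fixed number $d\ge7$ of parameters, the answer is $\epsilon^{-\Theta(d)}$. In unrestricted dimension it is $\exp(\Theta(\epsilon^{-2/3}))$. Both upper bounds allow mini-batch noise and bias, and the first holds for every Lipschitz difference-of-convex (DC) program. The lower bounds hold for exact subgradients, a linear model, and data sets of size polynomial in $1/\epsilon$. Moreau envelope smoothing therefore gives an exponential speed-up on this problem.

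## 1 Introduction

The ROC curve records the true positive rate of a scoring function at each false positive rate (FPR). In applications such as medical screening, only some FPRs are acceptable, so one reports the area under the curve over a range $[\alpha,\beta]$ (Dodd and Pepe, 2003). Training for this measure means minimizing a pairwise loss over the negatives whose scores lie between two quantiles.

Yao, Lin and Yang (2022) wrote this objective as a DC program, replaced both components by their Moreau envelopes, and found a nearly $\epsilon$-critical point in $\tilde O(\epsilon^{-6})$ iterations. Hu et al. (2024) reached $O(\epsilon^{-4})$ for DC programs with the same smoothing, given unbiased subgradients of the components.

A more direct method sorts a batch of negatives, keeps those in the range, and steps along the gradient of their loss. It goes back to Kar et al. (2014) and serves as a baseline in Yao et al. (2022). Its behavior is understood when one end of the range is trivial. If $\alpha=0$, the objective is weakly convex, and $O(\epsilon^{-4})$ unbiased steps suffice (Davis and Drusvyatskiy, 2019). If $\beta=1$, the first component is smooth and the usual descent argument applies (Khamaru and Wainwright, 2019). For an interior range neither argument works. This leaves open whether smoothing improves the algorithm or only simplifies its analysis.

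In this paper we answer that question. *For every fixed rational range $0<\alpha<\beta<1$, the subgradient method with the best constant step size has worst-case complexity $\epsilon^{-\Theta(d)}$ in each fixed dimension $d\geq7$, and $\exp(\Theta(\epsilon^{-2/3}))$ in unrestricted dimension.* This combines three results.

- **A polynomial rate for all DC programs (Theorem 1).** After $T$ steps of size $T^{-1/2}$, the error is $O(d\,T^{-c/d})$ for an absolute constant $c>0$. No smoothness, semialgebraicity or Kurdyka–Łojasiewicz condition is assumed.
- **A dimension-free rate for pAUC (Theorem 2).** With the same step size, the error is $O((\log T)^{-3/2})$, independently of $d$ and of the number of examples.
- **Matching data sets (Theorem 3).** For all $K\ge1$ and $R\ge2$, there are $O(KR^2)$ examples in $\mathbb R^{2K+5}$ on which the error stays above $cK^{-3/2}R^{-3}$ for $R^K$ steps.

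All three results also hold for the sum of ranked range (SoRR) loss of Hu et al. (2020).

## 2 Related Works

Narasimhan and Agarwal (2017) developed cutting plane methods for the pAUC of linear models. Zhu et al. (2022) gave stochastic methods for nonlinear models when the range starts at zero. The smoothing used by Yao et al. (2022) and Hu et al. (2024) builds on Sun and Sun (2023).

For the unmodified subgradient method beyond weak convexity, Davis et al. (2020) proved asymptotic convergence on tame functions. Ríos-Zertuche (2020) constructed pathological trajectories for path-differentiable functions. The closest quantitative work is by Chzhen and Schechtman (2026), who obtain rates for semialgebraic functions through a Lipschitz stratification of the given function. Our bounds depend only on the Lipschitz constant, the weak convexity constant, the initial gap and, in Theorem 1, the dimension. They are therefore uniform over data sets.

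Other algorithms find Goldstein stationary points of Lipschitz functions at dimension-free polynomial rates using randomization (Zhang et al., 2020; Cutkosky et al., 2023). Deterministic algorithms need exponentially many queries on that class (Kornowski, 2026; Ding and Yuan, 2026). Those lower bounds do not cover DC functions with controlled components, where a deterministic line search method has polynomial complexity (Kong and Lewis, 2022). Our hard instances belong to this tractable class.

Three classical ideas enter the proofs. Lemma 1 is a Brøndsted–Rockafellar (1965) argument. The recursion in Proposition 1 resembles Robinson's (1951) induction for fictitious play, with the volume of a convex body replacing the number of strategies. Lemma 4 is a discrete form of the square function estimate of Dorronsoro (1985). We prove each in the form needed.

## 3 Preliminary

Let $x_1^+,\dots,x_{N_+}^+$ and $x_1^-,\dots,x_{N_-}^-$ be the positive and negative examples, and let $h_w$ be a scoring function with $w\in\mathbb R^d$. Suppose $m=\alpha N_-$ and $n=\beta N_-$ are integers. For a non-increasing loss $\ell$, put
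$$s_{ij}(w)=\ell\big(h_w(x_i^+)-h_w(x_j^-)\big),\qquad S_i(w)=(s_{ij}(w))_{j\le N_-}.$$
Let $\phi_l$ denote the sum of the $l$ largest coordinates of a vector. The normalized pAUC objective is
$$F=f^n-f^m,\qquad f^l(w)=\frac1{N_+(n-m)}\sum_{i=1}^{N_+}\phi_l(S_i(w)).\tag{1}$$
Sorting the negatives by score sorts every $S_i$ at once. The SoRR objective is (1) with $N_+=1$ and arbitrary losses $s_{1j}$, which are then sorted directly.

## 4 Nearly Critical Point and Averaged Subgradients

Norms are Euclidean. A function is $\rho$-weakly convex if adding $\frac\rho2\|\cdot\|^2$ makes it convex. We use a general assumption and a specialization of it.

**Assumption 1.** $F=f-g$, where $f,g:\mathbb R^d\to\mathbb R$ are $G$-Lipschitz and $\rho$-weakly convex, and $F(w_0)-\inf F\le\Delta$.

**Assumption 2.** $F$ is given by (1), every $s_{ij}$ is $B$-Lipschitz with an $L$-Lipschitz gradient, and $F(w_0)-\inf F\le\Delta$.

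Assumption 2 is that of Yao et al. (2022). It implies Assumption 1 with
$$f=f^n,\quad g=f^m,\quad G=\frac{B}{\beta-\alpha},\quad \rho=\frac{L}{\beta-\alpha}.$$
The subgradients of $f^l$ are the vectors $\frac1{N_+(n-m)}\sum_{i,j}p_{ij}\nabla s_{ij}(w)$, where each $p_i$ maximizes $\langle p,S_i(w)\rangle$ over $p\in[0,1]^{N_-}$ with $\sum_jp_j=l$. The *sorted subgradient* takes every $p_i$ to be the indicator of the $l$ highest-ranked negatives, with ties broken by index.

**Definition 1** (Yao et al., 2022). A point $w$ is *nearly $\epsilon$-critical* if $\operatorname{dist}(\partial f(w'),\partial g(w''))\le\epsilon$ for some $w',w''$ within distance $\epsilon$ of $w$.

We write $\operatorname{crit}(w)$ for the infimum of such $\epsilon$. Always $\operatorname{crit}(w)\le2G$. Averages of nearby subgradients certify near criticality.

**Lemma 1.** Suppose Assumption 1 holds and $\rho\delta\le G$. Let $\bar u$ and $\bar v$ be averages of subgradients of $f$ and $g$, respectively, at points within distance $\delta$ of $w$. Then
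$$\operatorname{crit}(w)\le\|\bar u-\bar v\|+14\sqrt{(1+\rho)G\delta}.$$

## 5 Subgradient Method for pAUC Optimization

> **Algorithm 1: Subgradient method**
>
> **Input:** $w_0$, a step size $\eta>0$, and a number of iterations $T$.
>
> **For** $t=0,\dots,T-1$: obtain a direction $\xi_t$ and set $w_{t+1}=w_t-\eta\xi_t$.
>
> **Output:** $w_{\bar t}$, with $\bar t$ uniform on $\{0,\dots,T-1\}$.

We assume that there are $u_t\in\partial f(w_t)$ and $v_t\in\partial g(w_t)$, determined by the past, such that
$$\|\xi_t\|\le2G,\qquad \big\|\mathbb E[\xi_t\mid\text{past}]-(u_t-v_t)\big\|\le b.\tag{2}$$
We also fix subgradients $u_T,v_T$ at $w_T$. Under Assumption 2, all $u_t,v_t$ are the sorted subgradients. The exact method has $\xi_t=u_t-v_t$ and $b=0$. The mini-batch method also satisfies (2).

**Lemma 2.** Suppose Assumption 2 holds and $\alpha J,\beta J$ are integers. Draw one positive and $J$ negatives independently and uniformly. Let $\xi_t$ be the average of $\nabla s_{ij}(w_t)$ over the negatives ranked $\alpha J+1,\dots,\beta J$ in the batch. Then (2) holds with $b=G/\sqrt J$.

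A single step need not decrease $F$, so we study intervals of steps. For an integer interval $I=[t,t']$, put
$$|I|=t'-t,\qquad w(I)=w_{t'}-w_t,\qquad F(I)=F(w_{t'})-F(w_t).$$
Let $u_I,v_I,\xi_I$ be the averages over the indices $t,\dots,t'-1$, and let $\zeta_I=\xi_I-(u_I-v_I)$. The central quantity is the *chain rule defect*
$$D(I)=F(I)-\langle u_I-v_I,\,w(I)\rangle.$$

Fix integers $W_0$ and $W$, with $W_0$ dividing $W$. Starting at time zero, cut time into *base blocks* of length $W_0$ and into *windows* of length $W$. For an interval $I$ made of base blocks, define
$$\Phi(I)=F(I)-\frac{\eta W_0}2\sum_{\text{base blocks }A\subset I}\|\zeta_A\|^2 .$$
This quantity is additive over adjacent intervals. Since $w(I)=-\eta|I|\xi_I$, Young's and Jensen's inequalities give
$$\Phi(I)\le D(I)-\frac\eta2|I|\,\|\xi_I\|^2.\tag{3}$$

In this section and its proofs, $C$ denotes an absolute constant that may change between occurrences. We write
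$$\mathcal R(W)=b^2+\frac\Delta{\eta T}+(1+\rho)G^2\eta W+\frac{G^2W}T .$$

**Lemma 3.** Suppose Assumption 1 holds, $W\le T$ and $2\rho\eta W\le1$. Let $P\ge0$ be a constant such that, on every sample path, each window $I\subset[0,T]$ satisfies
$$\Phi(I)\le\eta W\big(P-\tfrac14\|\xi_I\|^2\big).$$
Then $\mathbb E\operatorname{crit}(w_{\bar t})^2\le C\big(P+G^2/W_0+\mathcal R(W)\big)$.

By (3), it suffices to divide each window into intervals of small defect. The division may depend on the whole trajectory, because it is used only in the analysis. In fixed dimension such a division always exists.

**Proposition 1.** Suppose Assumption 1 holds, $Q\ge3$ is an integer, $W=W_0Q^{20d}$ and $2\rho\eta W\le1$. Every window has a partition into intervals $I$, each made of base blocks, with
$$\sum_ID(I)\le\frac{800\,d^2G^2\eta W}{Q}.$$

**Theorem 1.** Suppose Assumption 1 and (2) hold. For every $W\in[2,T]$,
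$$\mathbb E\operatorname{crit}(w_{\bar t})^2\le C\Big(d^2G^2\,W^{-1/(21d)}+\mathcal R(W)\Big).$$

The ranked range structure gives a second estimate, in which the dimension does not appear.

**Proposition 2.** Suppose Assumption 2 holds and $K\ge32$ is a power of two. Consider $2^K$ consecutive blocks $A$ of equal length inside a window, and let $\mathcal E$ be the mean of $\|\xi_A\|^2$ over them. All but a fraction $1/200$ of these blocks begin an interval $I'$, made of these blocks, with
$$D(I')\le C\eta|I'|\Big(G\sqrt{\mathcal E}\,K^{-3/2}+G^2K^{-3}+G^2\rho\eta W\Big).$$

**Theorem 2.** Suppose Assumption 2 and (2) hold. For every $W\in[2,T]$,
$$\mathbb E\operatorname{crit}(w_{\bar t})^2\le C\Big(\frac{G^2}{\log^3W}+\mathcal R(W)\Big).$$

Take $\eta=T^{-1/2}$ and $W=T^{1/4}$. For fixed $G,\rho,\Delta$, the two theorems give
$$\mathbb E\operatorname{crit}(w_{\bar t})=O\Big(\min\big\{d\,T^{-1/(168d)},\ (\log T)^{-3/2}\big\}+b\Big).\tag{4}$$
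By Lemma 2, batches of size $O(G^2/\epsilon^2)$ make the bias harmless at accuracy $\epsilon$.

**Remark 1** (Source of the exponent $3/2$). A negative contributes to the defect only when it crosses an end of the range, and its contribution is limited by how much the trajectory bends. Suppose the trajectory has speed $\epsilon$. Among $K$ dyadic time scales, there is one at which the bending is $O(\epsilon/\sqrt K)$ and the weighted fraction of crossing negatives is $O(1/K)$. Their product can cancel the descent $\epsilon^2$ only if $\epsilon=O(K^{-3/2})$. The useful scale varies along the trajectory, which is why Proposition 2 chooses it separately for each starting block.

**Remark 2** (Non-smooth models). Suppose each $s_{ij}$ is a difference $a_{ij}-a'_{ij}$ of Lipschitz weakly convex functions. Then
$$\phi_l(S_i)+\sum_ja'_{ij}=\max_p\sum_j\big(p_ja_{ij}+(1-p_j)a'_{ij}\big)$$
is Lipschitz and weakly convex, so Theorem 1 applies to the resulting decomposition of $F$. This covers the hinge loss with a one-hidden-layer ReLU network whose output weights are fixed.

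## 6 Hard Data Sets

Fix rational numbers $0<\alpha<\beta<1$. In this section and its proofs, constants may depend on them. We use linear scores $h_w(x)=\langle w,x\rangle$ and the smoothed hinge loss, which is $\frac12-z$ for $z\le0$ and $\frac12(1-z)_+^2$ for $z\ge0$.

**Theorem 3.** Let $K\ge1$ and $R\ge2$ be integers, and let $\bar\eta>0$. There is a data set in the unit ball of $\mathbb R^{2K+5}$, with one positive and at most $CKR^2$ negatives, that has the following property. For every $\eta\in(0,\bar\eta]$ there is an initial point for which Assumption 2 holds with $B=L=1$ and $\Delta=2$, and the exact subgradient method satisfies
$$\operatorname{crit}(w_t)\ge c\,K^{-3/2}R^{-3}\qquad\text{for all }0\le t<R^K.$$

The construction works like a train of gears. Pairs of coordinates travel around polygons, and each polygon is $R$ times larger than the previous one. The discrete steps drive the smallest pair, and each pair drives the next. The last pair increases the loss of one negative exactly as fast as another coordinate decreases it.

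Consider all pAUC instances with $d$ parameters, $B=L=1$ and $\Delta=2$, and all directions satisfying (2) with $b=0$. Let $T^*(\epsilon,d)$ be the least $T$ for which some step size guarantees $\mathbb E\operatorname{crit}(w_{\bar t})\le\epsilon$ on all of them.

**Corollary 1.** For all sufficiently small $\epsilon$,
$$\log T^*(\epsilon,d)=\begin{cases}\Theta\big(d\log(1/\epsilon)\big),&7\le d\le\epsilon^{-1/2},\\[2pt] \Theta\big(\epsilon^{-2/3}\big),&d\ge\epsilon^{-2/3}.\end{cases}$$
Between these regimes, $cd\le\log T^*(\epsilon,d)\le Cd\log(1/\epsilon)$.

On the same instances, the smoothing method of Hu et al. (2024) needs $O(\epsilon^{-4})$ subgradient evaluations in every dimension.

## 7 Conclusion

The subgradient method converges on pAUC objectives at a rate that is uniform over data sets. For an interior FPR range, that rate suffers from the dimension until the complexity saturates at $\exp(\Theta(\epsilon^{-2/3}))$. Smoothing removes this cost.

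The results have limitations. The constants in the exponents do not match. The lower bound uses exact subgradients, a constant step size and a designed initial point. We have not shown that it persists under random mini-batches, varying step sizes or random initialization.

## References

- A. Brøndsted and R. T. Rockafellar. On the subdifferentiability of convex functions. *Proc. AMS*, 1965.
- E. Chzhen and S. Schechtman. On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060, 2026.
- A. Cutkosky, H. Mehta and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.
- D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*, 2019.
- D. Davis, D. Drusvyatskiy, S. Kakade and J. D. Lee. Stochastic subgradient method converges on tame functions. *Found. Comput. Math.*, 2020.
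- Y. Ding and Y. Yuan. Exponential deterministic query complexity of Goldstein stationarity. arXiv:2609.38082, 2026.
- L. Dodd and M. Pepe. Partial AUC estimation and regression. *Biometrics*, 2003.
- J. R. Dorronsoro. A characterization of potential spaces. *Proc. AMS*, 1985.
- Q. Hu, Q. Qi, Z. Lu and T. Yang. Single-loop stochastic algorithms for difference of max-structured weakly convex functions. arXiv:2405.18577, 2024.
- S. Hu, Y. Ying, X. Wang and S. Lyu. Learning by minimizing the sum of ranked range. *NeurIPS*, 2020.
- P. Kar, H. Narasimhan and P. Jain. Online and stochastic gradient methods for non-decomposable loss functions. arXiv:1410.6776, 2014.
- K. Khamaru and M. Wainwright. Convergence guarantees for a class of non-convex and non-smooth optimization problems. *JMLR*, 2019.
- S. Kong and A. S. Lewis. The cost of nonconvexity in deterministic nonsmooth optimization. arXiv:2210.00652, 2022.
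- G. Kornowski. The exponential price of determinism in nonsmooth nonconvex optimization. arXiv:2609.23837, 2026.
- H. Narasimhan and S. Agarwal. Support vector algorithms for optimizing the partial area under the ROC curve. *Neural Computation*, 2017.
- R. Ríos-Zertuche. Examples of pathological dynamics of the subgradient method for Lipschitz path-differentiable functions. arXiv:2007.11699, 2020.
- J. Robinson. An iterative method of solving a game. *Ann. Math.*, 1951.
- K. Sun and X. A. Sun. Algorithms for difference-of-convex programs based on difference-of-Moreau-envelopes smoothing. *INFORMS J. Optim.*, 2023.
- Y. Yao, Q. Lin and T. Yang. Large-scale optimization of partial AUC in a range of false positive rates. arXiv:2203.01505, 2022.
- J. Zhang, H. Lin, S. Jegelka, S. Sra and A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. *ICML*, 2020.
- D. Zhu, G. Li, B. Wang, X. Wu and T. Yang. When AUC meets DRO: optimizing partial AUC for deep learning with non-convex convergence guarantee. arXiv:2203.00176, 2022.

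# Appendix

## A Proofs of Lemmas

**Proof of Lemma 1.** Average the subgradient inequalities and use the Lipschitz bound together with $\rho\delta^2\le G\delta$. For every $y$ this gives
$$f(y)\ge f(w)+\langle\bar u,y-w\rangle-\rho\|y-w\|^2-3G\delta .$$
Let $w'$ minimize $f(y)-\langle\bar u,y\rangle+(1+2\rho)\|y-w\|^2$. Comparison with $y=w$ gives $(1+\rho)\|w'-w\|^2\le3G\delta$. By optimality,
$$\bar u-2(1+2\rho)(w'-w)\in\partial f(w'),$$
and this vector is within $4\sqrt{3(1+\rho)G\delta}$ of $\bar u$. The same construction for $g$ gives $w''$. The claim follows since $8\sqrt3<14$. ∎

**Proof of Lemma 2.** Draw independent uniform variables $U_1,\dots,U_J$ on $(0,1]$, and let sample $k$ be the negative of rank $\lceil N_-U_k\rceil$. The sum of the sampled gradients with $\alpha<U_k\le\beta$, divided by $(\beta-\alpha)J$, has mean $u_t-v_t$.

For $\gamma\in\{\alpha,\beta\}$, the set $\{k:U_k\le\gamma\}$ and the set of indices of the $\gamma J$ smallest $U_k$ are nested. They differ in $|\mathrm{Bin}(J,\gamma)-\gamma J|$ elements, which is at most $\sqrt J/2$ in expectation. Hence the bias is at most $B\sqrt J/((\beta-\alpha)J)=G/\sqrt J$. Also $\|\xi_t\|\le B\le G$. ∎

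**Proof of Lemma 3.** For a base block $A$, split $\zeta_A$ into its bias and an average of martingale differences. This gives
$$\mathbb E\|\zeta_A\|^2\le\nu:=2b^2+8G^2/W_0.$$
By Jensen's inequality, the same bound holds for windows.

The complete windows cover at least $T/2$ steps. Summing the hypothesis over them and using the gap bound, we find that the mean of $\mathbb E\|\xi_I\|^2$ is at most $4P+8\Delta/(\eta T)+2\nu$.

The iterates in a window are within $\delta=2G\eta W$ of each other, and $\rho\delta\le G$. Apply Lemma 1 to each of them, with $\bar u-\bar v=\xi_I-\zeta_I$. The fewer than $W$ remaining iterates contribute at most $4G^2W/T$. ∎

## B Proofs of Proposition 1 and Theorem 1

For a compact set $\mathcal K$, write $\operatorname{wid}(\mathcal K,z)=\max_{p,p'\in\mathcal K}\langle p-p',z\rangle$. If $\mathcal K'\subset\mathcal K$ are convex bodies in $\mathbb R^d$, then
$$\operatorname{wid}(\mathcal K,z)\le d\,\frac{\operatorname{vol}\mathcal K}{\operatorname{vol}\mathcal K'}\,\operatorname{wid}(\mathcal K',z).\tag{5}$$
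To see this, take $\|z\|=1$. Over any section orthogonal to $z$, the body $\mathcal K$ contains two cones of total height $\operatorname{wid}(\mathcal K,z)$. So every section has area at most $d\operatorname{vol}\mathcal K/\operatorname{wid}(\mathcal K,z)$. Integrating across the slab that contains $\mathcal K'$ proves (5).

**Proof of Proposition 1.**

*Reduction to widths.* Add $\frac\rho2\|\cdot-\bar w\|^2$ to both $f$ and $g$, where $\bar w$ is the first iterate of the window. The functions become convex, $D$ is unchanged, and the new subgradients $u_t,v_t$ have norm at most $2G$ in the window. Rescale the subgradients by $1/(2G)$, the iterates by $1/(2G\eta)$, and function values by $1/(4G^2\eta)$. Now
$$\|u_t\|\le1,\qquad\|v_t\|\le1,\qquad\|w_{t+1}-w_t\|\le1,$$
and we must show $\sum_ID(I)\le200d^2W/Q$.

Let $\mathbb B$ be the unit ball. For a closed interval $I$, define the convex body
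$$\mathcal K_I=\operatorname{conv}\{u_t:t\in I\}+\operatorname{conv}\{v_t:t\in I\}+Q^{-4}\mathbb B.$$
These bodies increase with $I$. For $I=[t,t']$, convexity gives $F(I)\le\langle u_{t'}-v_t,w(I)\rangle$. Therefore
$$D(I)\le\big\langle(u_{t'}+v_I)-(u_I+v_t),\,w(I)\big\rangle\le\operatorname{wid}(\mathcal K_I,w(I)).\tag{6}$$

*One round.* Divide an interval $I$ into $Q^4$ children of equal length $h$. Call a child $A$ *heavy* if $\operatorname{vol}\mathcal K_A\ge\operatorname{vol}\mathcal K_I/Q$. Call heavy children $A,A'$ *linked* if
$$\operatorname{vol}(\mathcal K_A\cap\mathcal K_{A'})\ge\frac{\operatorname{vol}\mathcal K_I}{2Q^2}.$$
Every heavy child is linked to itself.

Take the first heavy child $A$ and the last heavy child $A'$ linked to it. The interval from the start of $A$ to the end of $A'$ is a *run*. Repeat with the heavy children after $A'$, until none remain.

The first children of distinct runs are not linked. If there were $2Q$ runs, the bodies of these children would have a union of volume at least
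$$\Big(2-\binom{2Q}2\frac1{2Q^2}\Big)\operatorname{vol}\mathcal K_I>\operatorname{vol}\mathcal K_I,$$
which is impossible. Hence there are fewer than $2Q$ runs.

Let $z$ be the displacement over a run from $A$ to $A'$, so $\|z\|\le Q^4h$. For $t\in A$ and $t'\in A'$ we have $\|w_{t'}-w_t-z\|\le2h$. Monotonicity of the subdifferential gives $\langle u_{t'}-u_t,z\rangle\ge-4h$, and the same holds for $v$. Consequently
$$\langle p'-p,z\rangle\ge-10h\qquad\text{for all }p\in\mathcal K_A,\ p'\in\mathcal K_{A'}.$$
Thus $\operatorname{wid}(\mathcal K_A\cap\mathcal K_{A'},z)\le10h$, and (5) gives $\operatorname{wid}(\mathcal K_I,z)\le20dQ^2h$. By (6), the defects of all runs in $I$ sum to at most
$$40dQ^3h=40d|I|/Q.$$

*Recursion.* Start with the window. Put its runs in the partition, and repeat the round on each child outside the runs. No such child is heavy. So an interval reached at depth $k\ge1$ has a body of volume less than $Q^{-k}\operatorname{vol}(3\mathbb B)$.

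Every body contains a ball of radius $Q^{-4}$. Hence $Q^k<(3Q^4)^d\le Q^{5d}$, that is, $k<5d$. The recursion therefore terminates, and all children it creates are made of base blocks. The intervals at a given depth do not overlap, so the total defect is at most $5d\cdot40dW/Q$. ∎

**Proof of Theorem 1.** Let $Q=\lfloor W^{1/(21d)}\rfloor$. If $Q<3$ or $2\rho\eta W>1$, the claim follows from $\operatorname{crit}\le2G$.

Otherwise take $W_0=Q$ and replace $W$ by $Q^{20d+1}\le W$, which does not increase $\mathcal R(W)$. Sum (3) over the partition from Proposition 1 and apply Jensen's inequality. Every window $I$ satisfies
$$\Phi(I)\le\eta W\big(800d^2G^2/Q-\tfrac12\|\xi_I\|^2\big).$$
Lemma 3 completes the proof. ∎

## C Proofs of Proposition 2 and Theorem 2

Let $Z_0,\dots,Z_M$ be a sequence in a Euclidean space. For $k\ge1$, $r=2^k$ and $0\le a\le M-r$, define the weighted deviation from the chord by
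$$\operatorname{dev}_{a,k}(Z)=\max_{0<c<r}\frac{\big\|Z_{a+c}-Z_a-\frac cr(Z_{a+r}-Z_a)\big\|}{(\min\{c,r-c\}/r)^{1/4}}.$$

**Lemma 4.** $\displaystyle\sum_{a,k}\big(2^{-k}\operatorname{dev}_{a,k}(Z)\big)^2\le16\sum_a\|Z_{a+1}-Z_a\|^2$.

**Proof.** Extend $Z$ by constants to all integers, and put
$$\delta_q(a)=Z_{a+2^{q-1}}-\tfrac12(Z_a+Z_{a+2^q}),\qquad E_q=4^{-q}\sum_{a\in\mathbb Z}\|Z_{a+2^q}-Z_a\|^2 .$$
The parallelogram law gives $4^{-q}\sum_a\|\delta_q(a)\|^2=(E_{q-1}-E_q)/4$. The sum of these quantities over $q\ge1$ is at most $E_0/4$.

Repeated midpoint interpolation writes $Z$ minus its chord on $[a,a+r]$ as a sum of tent functions. Generation $i<k$ has $2^i$ tents with non-overlapping supports and coefficients $\delta_{k-i}(a+j2^{k-i})$, $0\le j<2^i$. At relative distance $\gamma$ from the nearer end of the interval, each such tent is at most $\min\{1,2^{i+1}\gamma\}\le(2^{i+1}\gamma)^{1/4}$. Hence
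$$\operatorname{dev}_{a,k}(Z)\le\sum_{i=0}^{k-1}2^{(i+1)/4}\Big(\sum_{j<2^i}\|\delta_{k-i}(a+j2^{k-i})\|^2\Big)^{1/2}.$$
Divide by $2^k$ and take the $\ell^2$ norm over $(a,k)$. Generation $i$ contributes at most $2^{(i+1)/4}\,2^{-i/2}\sqrt{E_0}/2$. These contributions sum to at most $4\sqrt{E_0}$. ∎

**Proof of Proposition 2.**

*Notation.* Let $M=2^K$, let $h$ be the block length, and put $\kappa=2G\eta h$ and $\omega=2\rho\eta W$. Let $t_0,\dots,t_M$ be the block endpoints and set $X_a=w_{t_a}/\kappa$. Then
$$\|X_{a+1}-X_a\|\le1,\qquad\sum_a\|X_{a+1}-X_a\|^2=\frac{M\mathcal E}{4G^2}.$$
On the convex hull of the iterates in the window, each $\nabla s_{ij}$ varies by at most $2LG\eta W=B\omega$.

Fix $l\in\{m,n\}$ with $l\ge1$; the case $l=0$ contributes nothing. Let $p_j(t)$ indicate that negative $j$ is among the top $l$ at time $t$. This indicator does not depend on $i$. Let $\lambda_i(w)$ be the $l$th largest coordinate of $S_i(w)$. It is $B$-Lipschitz. Put
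$$y_{ij}(t)=\frac{s_{ij}(w_t)-\lambda_i(w_t)}{B\kappa},\qquad\Lambda_{i,a}=\frac{\lambda_i(w_{t_a})}{B\kappa}.$$
Then $y_{ij}(t)\ge0$ if $p_j(t)=1$, and $y_{ij}(t)\le0$ otherwise. Each $y_{ij}$ varies by at most $2$ on a closed block.

*Reduction to single losses.* Let $r=2^k$ and $I'=[t_a,t_{a+r}]$. Let $\bar p_j$ be the average of $p_j$ over the steps of $I'$, and let $[\,\cdot\,]$ denote the increment over $I'$. Define
$$e_{ij}=\big|[(y_{ij})_+]-\bar p_j[y_{ij}]\big|.$$
Write $D(I')=D^n-D^m$, where $D^l$ is the defect of $f^l$. We have $\phi_l(S_i)=l\lambda_i+\sum_j(s_{ij}-\lambda_i)_+$ and $\sum_j\bar p_j=l$. Therefore
$$\Big|[\phi_l(S_i)]-\sum_j\bar p_j[s_{ij}]\Big|\le B\kappa\sum_je_{ij}.$$
Also $|[s_{ij}]-\langle\nabla s_{ij}(w_t),w(I')\rangle|\le B\omega\kappa r$ for every $t\in I'$. It follows that
$$|D^l|\le G\kappa\big(\operatorname{avg}_{i,j}e_{ij}+\omega r\big).\tag{7}$$

*Bounding one loss.* Linearize $s_{ij}$ at $w_{t_0}$. After division by $B\kappa$, the remainder changes by at most $\omega$ per block. So the sequence $(y_{ij}(t_c))_c$ has deviation $\operatorname{dev}_{a,k}$ at most
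$$V_i=\operatorname{dev}_{a,k}(X)+\operatorname{dev}_{a,k}(\Lambda_i)+2\omega r .$$
Let $\chi$ be the chord of $y_{ij}$ on $I'$, as a function of real time. Then $|y_{ij}(\lfloor\tau\rfloor)-\chi(\tau)|\le V_i+4$ throughout $I'$. Hence $p_j(\lfloor\tau\rfloor)=\mathbf 1\{\chi(\tau)>0\}$ wherever $|\chi(\tau)|>V_i+4$.

If $[y_{ij}]\neq0$, the remaining times form a fraction at most $2(V_i+4)/|[y_{ij}]|$ of $I'$. Moreover, $[(y_{ij})_+]$ equals $[y_{ij}]$ times the fraction of $I'$ on which $\chi>0$. Thus
$$e_{ij}\le\min\{|[y_{ij}]|,\ 2V_i+8\}.\tag{8}$$

Call a closed block a *switch* for $j$ if $p_j$ is not constant on it. At both ends of a switch, $|y_{ij}|\le2$. If $I'$ contains no switch, then $e_{ij}=0$, and we put $\pi_j=0$. Otherwise, let $\gamma_1r$ be the number of blocks of $I'$ before the first switch, let $\gamma_2r$ be the number after the last, and put $\pi_j=\gamma_1^{1/4}+\gamma_2^{1/4}$. We claim that
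$$e_{ij}\le3V_i\pi_j+8.\tag{9}$$

If $\gamma_1+\gamma_2>1/2$, then $\pi_j>2/3$, and the second bound in (8) gives (9). Otherwise, the start of the first switch and the end of the last are at least $r/2$ blocks apart. At these two times, $|\chi|$ is at most $2+V_i\gamma_1^{1/4}$ and $2+V_i\gamma_2^{1/4}$, respectively. So $|[y_{ij}]|\le8+2V_i\pi_j$, and the first bound in (8) gives (9).

Define
$$\sigma^l_{a,k}=2^{-k}\big(\operatorname{dev}_{a,k}(X)+\operatorname{avg}_i\operatorname{dev}_{a,k}(\Lambda_i)\big),\qquad\pi^l_{a,k}=\operatorname{avg}_j\pi_j\le2 .$$
Since $V_i$ does not depend on $j$ and $\pi_j$ does not depend on $i$, (7) and (9) give
$$|D^l|\le2G^2\eta|I'|\big(3\sigma^l_{a,k}\pi^l_{a,k}+8\cdot2^{-k}+13\omega\big).\tag{10}$$

*Choosing a scale.* The increments of $\Lambda_i$ are bounded by those of $X$. Lemma 4 and the triangle inequality give
$$\sum_{a,k}(\sigma^l_{a,k})^2\le16M\mathcal E/G^2.$$
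For a fixed left endpoint, the number $c$ of blocks before the next switch does not depend on $k$, and $\sum_{k:\,2^k>c}(c/2^k)^{1/4}<7$. The same holds for a fixed right endpoint. Therefore
$$\sum_{a,k}\pi^l_{a,k}\le14M.$$

By Markov's inequality, all but $M/400$ starting indices $a$ satisfy
$$\sum_{l,k}(\sigma^l_{a,k})^2\le C\mathcal E/G^2\qquad\text{and}\qquad\sum_{l,k}\pi^l_{a,k}\le C.$$
Discard also the last $2^{K/2}\le M/400$ starting indices. For each remaining $a$, some $k\in(K/4,K/2]$ satisfies both
$$\sum_l(\sigma^l_{a,k})^2\le\frac{C\mathcal E}{G^2K}\qquad\text{and}\qquad\sum_l\pi^l_{a,k}\le\frac CK.$$
Indeed, for large $C$ each condition fails for fewer than half of these scales. Insert this $k$ in (10) and use $2^{-K/4}\le CK^{-3}$. ∎

**Proof of Theorem 2.** Let $q_1$ be the largest integer with $2^{2^{q_1}}\le W$, so that $2^{q_1}\ge\frac12\log_2W$. If $q_1<10$ or $2\rho\eta W>1$, the claim follows from $\operatorname{crit}\le2G$. Otherwise replace $W$ by $2^{2^{q_1}}$, and put $q_0=\lfloor q_1/2\rfloor$ and $W_0=2^{2^{q_0}}$.

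An interval has *level* $q$ if its endpoints are consecutive multiples of $2^{2^q}$. For $q_0\le q\le q_1$, we construct constants $P_q\ge0$ such that every level-$q$ interval $A$ in a window satisfies
$$\Phi(A)\le\eta|A|\big(P_q-\tfrac14\|\xi_A\|^2\big).\tag{11}$$
Since $F$ is $2G$-Lipschitz, we may take $P_{q_0}=5G^2$.

Suppose (11) holds at level $q$, and let $I$ have level $q+1$. It consists of $2^K$ level-$q$ blocks, where $K=2^q\ge32$. Let $\mathcal E$ be as in Proposition 2, and put $\mu=1/200$ and $\varphi=\Phi(I)/(\eta|I|)$. Summing (11) over the blocks gives
$$\varphi\le P_q-\mathcal E/4.\tag{12}$$

Next, partition $I$ from left to right. If the current block begins an interval supplied by Proposition 2, take that interval and call it *good*. Otherwise take the block alone and call it *bad*. Bad blocks cover a fraction at most $\mu$ of $I$.

Let $\mathcal E_g$ and $\mathcal E_b$ be the sums of $\frac{|I'|}{|I|}\|\xi_{I'}\|^2$ over the good and the bad pieces $I'$. By the Cauchy–Schwarz inequality,
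$$\|\xi_I\|^2\le\big(\sqrt{\mathcal E_g}+\sqrt{\mu\mathcal E_b}\big)^2\le3\big(\mathcal E_g/2+\mathcal E_b/4\big).$$
Use (3) and Proposition 2 on the good pieces, and (11) on the bad ones. Young's inequality gives $CG\sqrt{\mathcal E}K^{-3/2}\le\mu\mathcal E/4+C'G^2K^{-3}$. We obtain
$$\varphi\le\mu P_q+\frac\mu4\mathcal E+CG^2(8^{-q}+\rho\eta W)-\frac13\|\xi_I\|^2 .$$
Adding $\mu$ times (12) cancels $\mathcal E$. After division by $1+\mu$, this proves (11) at level $q+1$ with
$$P_{q+1}=P_q/100+CG^2(8^{-q}+\rho\eta W).$$

Since $q_1-q_0\ge q_1/2$, the recursion gives $P_{q_1}\le CG^2(8^{-q_1}+\rho\eta W)$. Also $1/W_0\le C\,8^{-q_1}$. Lemma 3 completes the proof. ∎

## D Proofs of Theorem 3 and Corollary 1

Let $\gamma:\mathbb R\to\mathbb R^2$ traverse a regular $2R$-gon with unit sides at unit speed, reaching the vertices at integer times. Define
$$z_k(t)=R^k\gamma(t/R^k)\quad(0\le k\le K),\qquad z_*(t)=\sqrt K\,t,$$
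and let $Z(t)=(z_0(t),\dots,z_K(t),z_*(t))\in\mathbb R^{2K+3}$. For integer $t$, each $d_k(t)=z_k(t+1)-z_k(t)$ is a unit vector. Put $T=R^K$. Then $d_K(t)=d_K$ is constant for $0\le t<T$.

**Lemma 5.** There are $q\le7KR^2$ affine functions $y_j$ on $\mathbb R^{2K+3}$ with $\|\nabla y_j\|\le\Gamma:=36KR$, numbers $c_j\in\{0,\frac12,1\}$, and a number $\nu>0$, with the following properties. For all integers $0\le t<T$ and all $0<\kappa\le\bar\eta$:

1. Each number $c_j+\kappa y_j(Z(t))$ has distance at least $\nu\kappa$ from $\{0,1\}$.
2. The sum of $-\nabla y_j$ over the indices for which this number lies in $(0,1)$ equals $Z(t+1)-Z(t)$.
3. We have $c_1=\frac12$, $y_1(Z(t))=0$ and $\partial y_1/\partial z_*=-\sqrt K$. No other $y_j$ depends on $z_*$.

**Proof.**

*Depth.* The *depth* relative to a side of a polygon is the signed distance from the line of that side, taken nonnegative on the polygon. It is an affine function. On any scaled copy of our polygon, a point at perimeter distance $x$ from a side has depth at least $x/R$. Indeed, with unit sides $x\le R-\frac12$, and the depth is at least
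$$\sin(\pi/R)\min\{x,R-1\}\ge\frac2R\cdot\frac{2x}3 .$$

*Coupling two polygons.* Fix $k<K$. The pair $(z_k,z_{k+1})$ has period $2R^{k+2}$. One period consists of $2R^2$ phases $[t_0,t_0+R^k]$, and during each phase both points stay on one side. For each phase, let $H$ be $-5R$ times the sum of the two depths relative to these sides. Put
$$U(z)=\langle d_{k+1}(t_0),z_{k+1}-z_{k+1}(t_0)\rangle-\langle d_k(t_0),z_k-z_k(t_0)\rangle,$$
$$V(z)=R^k-\tfrac12-\langle d_k(t_0),z_k-z_k(t_0)\rangle .$$
Both $H$ and $U$ vanish along the trajectory during the phase.

Consider a time at distance $\tau R^k>0$ from the phase, modulo the period. There $|U|\le2\tau R^k$. In units of $R^k$, the perimeter distances of the two points from their sides are at least
$$\big(\min\{\tau,\,2R-1-\tau\}\big)_+\qquad\text{and}\qquad(\tau-R+1)_+ .$$
Their sum is at least $\tau/2$. So $H\le-\frac52\tau R^k$, and both $H$ and $H-U$ are negative.

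The function $V$ is positive at the integer times in $[t_0,t_0+R^k)$ and negative at time $t_0+R^k$. Hence, for small $\iota\in(0,1]$, both $H+\iota V$ and $H+\iota V-U$ are positive at the integer times of this half-open phase, modulo the period. Both are negative at all other integer times.

With weight $a=2K-k$, include the two pairs
$$(c_j,y_j)=\big(0,\ a(H+\iota V-U)\big)\qquad\text{and}\qquad\big(1,\ -a(H+\iota V)\big).\tag{13}$$
Choose $\iota$ so small that also $\bar\eta a\iota R^k\le\frac12$. During the half-open phase, both numbers $c_j+\kappa y_j$ lie in $(0,1)$, and their negative gradients sum to $a\nabla U$. At the other integer times, both numbers lie outside $[0,1]$.

*Driving the first polygon.* For each of the $2R$ vertices $z_0(t_0)$, let $H$ be $-5R$ times the sum of the depths of $z_0$ relative to the two adjacent sides. Put $U(z)=\langle d_0(t_0),z_0-z_0(t_0)\rangle$ and $V=1$.

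Another vertex, at perimeter distance $\tau$, is at perimeter distance at least $\tau/2$ from one of these sides. There $H\le-\frac52\tau$ and $|U|\le\tau$. Include the pairs (13) with $a=2K+1$ and sufficiently small $\iota$. They contribute $a\nabla U$ at this vertex and nothing at the others.

*The last function.* Put $c_1=\frac12$ and
$$y_1(z)=K\langle d_K,z_K-z_K(0)\rangle-\sqrt K\,z_*.$$
Property 3 is immediate.

For property 2, the coefficient of $d_k(t)$ in the $z_k$ coordinates is $(2K-k+1)-(2K-k)=1$ for $k<K$, and $(K+1)-K=1$ for $k=K$. The $z_*$ coordinate is $\sqrt K$.

Property 1 holds with $\nu$ the smaller of $1/(2\bar\eta)$ and the least of the finitely many positive numbers $|y_j(Z(t))|$ with $j\ne1$. Finally, there are $4KR^2+4R+1\le7KR^2$ functions, and their gradients have norm at most $(2K+1)(10R+3)\le36KR$. ∎

**Proof of Theorem 3.**

*The data.* Choose $N_-\le CKR^2$ so that $m$ and $n$ are integers and $m$, $n-m$ and $N_--n$ are all at least $q$. Put $\theta=1/(2\Gamma(n-m))$. For a large number $\Omega$, take
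$$x_j^-=\Big(\frac{\nabla y_j}{2\Gamma},\ \frac{\theta\,y_j(0)}{2\Gamma\Omega},\ \frac{c_j}\Omega\Big)\in\mathbb R^{2K+5},\qquad j\le q .$$
Add $m$ negatives equal to $(0,0,1/\Omega)$, which we call *anchors*. The remaining negatives, of which there are at least $N_--n$, and the single positive are zero. For large $\Omega$, all examples lie in the unit ball, so we may take $B=L=1$.

Define $\hat w_t=(\eta\theta Z(t),\,\eta\Omega,\,\Omega)$ and start at $w_0=\hat w_0$. The last two coordinates serve only to supply offsets. At $\hat w_t$, the anchors have score $1$, and negative $j\le q$ has score
$$c_j+\kappa y_j(Z(t)),\qquad\kappa=\frac{\eta\theta}{2\Gamma}\le\bar\eta .$$

*The ranked range.* Suppose the anchors have score $\lambda>0$. A negative $j\le q$ has rank at most $m$ if its score exceeds $\lambda$. It has rank in $(m,n]$ if its score lies in $(0,\lambda)$, and rank above $n$ if its score is negative.

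So every negative in the range has a score in $[0,\lambda]$. Its loss is $\frac12$ plus its score, and the gradient of that loss is its feature vector. In particular, $F(w_0)-\inf F\le\frac32$.

*The trajectory.* We show by induction that $w_t$ and $\hat w_t$ agree in their first $2K+3$ coordinates for all $t<T$.

The last two coordinates of every example are $O(1/\Omega)$, with a constant independent of $\eta$. Over $T$ steps, the movement of these two coordinates of $w_t$ therefore changes any score by $O(\eta T/\Omega^2)$. Choose $\Omega$, independently of $\eta\le\bar\eta$, so that this change is less than $\min\{\nu\kappa/2,\,1/20\}$.

By property 1, the negatives $j\le q$ in the range are then the same at $w_t$ and at $\hat w_t$. By property 2, the next step changes the first $2K+3$ coordinates by exactly $\eta\theta(Z(t+1)-Z(t))$. This completes the induction.

*No iterate is nearly critical.* Take also $\Omega\ge5$. At every point within distance $1/4$ of some $w_t$ with $t<T$, negative $1$ has a score in $[0.2,0.8]$, and the anchors have scores of at least $0.9$. The loss of negative $1$ is thus strictly below $m$ other losses and strictly above at least $N_--n$ others.

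Consequently negative $1$ has weight zero in every subgradient of $f^m$ and weight one in every subgradient of $f^n$ at such a point. By property 3, no other example has a nonzero $z_*$ coordinate. Hence, for all $w',w''$ within $1/4$ of $w_t$, every vector in $\partial f^n(w')-\partial f^m(w'')$ has $z_*$ coordinate $-\theta\sqrt K$. Therefore
$$\operatorname{crit}(w_t)\ge\min\{1/4,\ \theta\sqrt K\}\ge cK^{-3/2}R^{-3}.\qquad∎$$

**Proof of Corollary 1.** By (4),
$$\log T^*\le C\min\{d\log(d/\epsilon),\ \epsilon^{-2/3}\},$$
which gives all the upper bounds.

For the lower bounds, note that padding the examples with zero coordinates changes nothing, and that $\bar\eta$ in Theorem 3 is arbitrary. So $T^*>R^K$ whenever $2K+5\le d$ and $cK^{-3/2}R^{-3}>\epsilon$.

If $7\le d\le\epsilon^{-1/2}$, take $K=\lfloor(d-5)/2\rfloor$ and $R=\lfloor\epsilon^{-1/13}\rfloor$. For larger $d$, take $R=2$ and
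$$K=\min\big\{\lfloor(d-5)/2\rfloor,\ \lfloor c'\epsilon^{-2/3}\rfloor\big\}$$
with a sufficiently small constant $c'>0$. ∎
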